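# A SHORT CONVERGENCE PROOF, WITH CORRECTED PARAMETER RANGES, FOR AN ALGORITHM FOR SPLIT VARIATIONAL INEQUALITY, FIXED POINT AND VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Sun, Liu, Jin and Park for a consistent split problem governed by nonexpansive, inverse strongly monotone and maximal monotone operators in Hilbert spaces. The anchoring weights tend to zero and are not summable. The proof needs no preliminary boundedness argument, no auxiliary lemma on real sequences and no limit of W-mappings. It covers all W-mapping weights in $(0,1)$ and all relaxation parameters $\varsigma\in(0,1]$, as well as an explicit interval beyond $1$ that depends on the other parameters. Examples show that the printed theorem is false for each $\varsigma\in(1,2)$, and also when a W-mapping weight is allowed to vanish.

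*Mathematics subject classification* (2020): 47H09, 47H05, 47J25.

*Keywords and phrases:* Halpern iteration, split common fixed point, variational inequality, variational inclusion, W-mapping.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H_1$ and an operator $B:C\to H_1$. The variational inequality problem, which goes back to Stampacchia [1], asks for $x\in C$ with

$$\langle Bx,y-x\rangle\geqslant0\quad\text{for all }y\in C. \tag{1.1}$$

We write $VI(B,C)$ for its solution set. Given $D:C\to H_1$ and a set-valued operator $R$, the variational inclusion problem asks for $x\in C$ with

$$0\in Dx+Rx. \tag{1.2}$$

Its solution set is written $I(D,R)$. For the case $D=0$, see Rockafellar [2].

In a split problem, such as that of Censor and Segal [3], further constraints are placed on the image of $x$ under a bounded linear operator $A:H_1\to H_2$. Sun, Liu, Jin and Park [4] combined these problems and looked for $x$ such that

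$$x\in Fix(S)\cap VI(B,C)\cap I(D,R)\quad\text{and}\quad Ax\in\bigcap_{k=1}^\infty Fix(T_k)\cap VI(F,Q). \tag{1.3}$$

Their algorithm uses Halpern's anchoring [5], the W-mappings studied in [6], and a self-adaptive step of the type found in [7, 8]. Their main result [4, Theorem 3.9] asserts strong convergence to the solution nearest to the anchor.

That statement needs two corrections. First, it allows a relaxation parameter $\varsigma\in(0,2)$. The key estimate [4, (3.7)] carries the factor $\varsigma(1-\varsigma)$, so the argument given there requires $\varsigma<1$, and the statement is in fact false for each $\varsigma\in(1,2)$. Second, the weights $\lambda_k$ of the W-mappings must be positive, whereas [4] only asks that $0\leqslant\lambda_k\leqslant b<1$. Example 3.7 demonstrates both failures. Under the remaining hypotheses of [4], we prove the theorem for all $\lambda_k\in(0,1)$ and $0<\varsigma<1+\rho$, where $\rho>0$ is an explicit function of the other parameters. This includes $(0,1]$, which is exactly the set of $\varsigma\in(0,2)$ for which the theorem holds for all admissible data.

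The proof in [4] identifies the fixed points of several compositions, proves boundedness, passes to the limit W-mapping, treats the two branches of the algorithm separately, and uses two lemmas on real sequences, one of them Xu's [9]. We know of no other published proof. The shortest alternative known to us would be to verify the hypotheses of a general theorem on strongly quasinonexpansive sequences, such as those of Aoyama, Kimura and Kohsaka [10] or Khatibzadeh and Mohebbi [11, Theorem 2.3]. The proof in [11] still needs a boundedness step and the lemma of Saejung and Yotkaew [12], which builds on Maingé's technique [13]. The recent finite-dimensional treatment in [14] also rests on a separate scalar lemma.

Our proof replaces these tools by two inequalities. Inequality (3.4) shows that infinitely many failures of a simple contraction estimate would produce a solution nearer to the anchor than the nearest one. It also supplies the only boundedness that is needed. Inequality (3.9) controls the residuals of all the individual operators, in both branches of the algorithm at once.

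Several ingredients are known. The expansion of the squared distance and the comparison with the nearest point in Lemma 3.2 occur in [11]; see also [15]. Dividing the decrease by the anchoring weight is already done in [4]; compare [16]. The preprint [17] shows that a vanishing decrease under W-mappings forces each individual residual to vanish, which is the purpose of our Lemma 3.1. The descent computation for self-adaptive steps is standard [7, 8, 18]. Our contribution is the shorter argument and the corrected parameter ranges. No result of these papers is used without proof.

## 2. Preliminaries

In this section $K$ is a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $Fix(T)$ is the fixed point set of $T$.

**DEFINITION 2.1.** An operator $T:K\to H$ is *nonexpansive* if $\|Tx-Ty\|\leqslant\|x-y\|$ for all $x,y\in K$. For $\nu>0$, it is *$\nu$-inverse strongly monotone* if $\langle Tx-Ty,x-y\rangle\geqslant\nu\|Tx-Ty\|^2$ for all $x,y\in K$. When $\nu=1$, it is called *firmly nonexpansive*.

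Besides basic properties of weak convergence, we use the following textbook facts [19].

- The metric projection $P_K$ is firmly nonexpansive, and $VI(E,K)=Fix(P_K(I-tE))$ for every operator $E$ defined on $K$ and every $t>0$.
- If $R$ is maximal monotone and $\lambda>0$, then $J_{R,\lambda}=(I+\lambda R)^{-1}$ is a firmly nonexpansive map of $H$ into the domain of $R$.
- The fixed point set of a nonexpansive operator on $K$ is closed and convex.

The decrease of the squared distance to $q$ in a move from $a$ to $b$ will be written

$$\Delta_q(a,b)=\|a-q\|^2-\|b-q\|^2 .$$

It is additive along consecutive moves. Expanding the squares gives

$$2\langle a-b,a-q\rangle=\|a-b\|^2+\Delta_q(a,b), \tag{2.1}$$

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2, \tag{2.2}$$

$$c\|a\|^2+c'\|b\|^2\geqslant\frac{cc'}{c+c'}\|a+b\|^2\qquad(c>0,\ c'\geqslant0). \tag{2.3}$$

The next two lemmas are classical [19, 20]. We include their short proofs.

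**LEMMA 2.2.** *Let $J:H\to H$ be firmly nonexpansive, let $E:K\to H$ be $\nu$-inverse strongly monotone, and let $0<t<2\nu$. Then $G=J(I-tE)$ is nonexpansive, and*

$$\Delta_q(x,Gx)\geqslant\Big(1-\frac t{2\nu}\Big)\|x-Gx\|^2\qquad(x\in K,\ q\in Fix(G)).$$

*Proof.* For $x,x'\in K$ put $a=x-x'$, $b=Gx-Gx'$, $e=Ex-Ex'$ and $r=a-b$. Firm nonexpansiveness gives $\|b\|^2\leqslant\langle a-te,b\rangle$, so

$$\langle r,b\rangle\geqslant t\langle e,a-r\rangle\geqslant t\big(\nu\|e\|^2-\|e\|\|r\|\big)\geqslant-\frac t{4\nu}\|r\|^2 .$$

Hence $\|a\|^2-\|b\|^2=\|r\|^2+2\langle r,b\rangle\geqslant(1-\frac t{2\nu})\|r\|^2\geqslant0$. For the second assertion take $x'=q$. $\square$

**LEMMA 2.3.** (Demiclosedness principle) *Let $T:K\to H$ be nonexpansive. If $a_n\in K$, $a_n\rightharpoonup a$ and $a_n-Ta_n\to0$, then $a\in Fix(T)$.*

*Proof.* The sequence is bounded, $a\in K$, and $\|a_n-Ta\|\leqslant\|a_n-a\|+o(1)$. Therefore

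$$\|a-Ta\|^2=\|a_n-Ta\|^2-\|a_n-a\|^2-2\langle a_n-a,a-Ta\rangle\leqslant o(1).\qquad\square$$

Given nonexpansive maps $T_k:K\to K$ and weights $\lambda_k\in[0,1]$, the *W-mappings* $W_n:K\to K$ are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.4}$$

## 3. Main results

We begin with one lemma on W-mappings and one on anchored sequences.

**LEMMA 3.1.** *In (2.4), suppose that all $\lambda_k\in(0,1]$ and that $q$ is a common fixed point of the $T_k$. Put $c_k=\lambda_1\cdots\lambda_{k-1}(1-\lambda_k)/\lambda_k$. Then, for $w\in K$,*

$$\Delta_q(w,W_nw)\geqslant\sum_{k=1}^nc_k\|w-U_{n,k}w\|^2, \tag{3.1}$$

$$\|w-T_kw\|\leqslant\lambda_k^{-1}\|w-U_{n,k}w\|+\|w-U_{n,k+1}w\|\qquad(k\leqslant n). \tag{3.2}$$

*Proof.* We have $w-U_{n,k}w=\lambda_k(w-T_kU_{n,k+1}w)$. Since $T_k$ is nonexpansive, the triangle inequality gives (3.2), and (2.2) gives

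$$\Delta_q(w,U_{n,k}w)\geqslant\lambda_k\Delta_q(w,U_{n,k+1}w)+\frac{1-\lambda_k}{\lambda_k}\|w-U_{n,k}w\|^2 .$$

Apply this for $k=1,\dots,n$ in turn and use $U_{n,n+1}w=w$ to obtain (3.1). $\square$

**LEMMA 3.2.** *Let $\Omega\subset H$ be nonempty, closed and convex, let $x^\dagger\in H$, and put $p=P_\Omega x^\dagger$. Let $\{x_n\}$ and $\{v_n\}$ satisfy*

$$x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)v_n,$$

*where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $d_n=\Delta_p(x_n,v_n)$ and assume that*

*(a) $d_n\geqslant0$ for all $n$;*

*(b) if $d_n\to0$ and $v_n\rightharpoonup\hat x$ along one and the same subsequence, then $\hat x\in\Omega$.*

*Then $x_n\to p$.*

*Proof.* Put $a_n=\|x_n-p\|^2$ and fix $\varepsilon>0$. We claim that, from some index $N$ on,

$$a_{n+1}-\varepsilon\leqslant(1-\alpha_n)(a_n-\varepsilon). \tag{3.3}$$

By (2.2),

$$a_{n+1}=\alpha_n\|x^\dagger-p\|^2+(1-\alpha_n)(a_n-d_n)-\alpha_n(1-\alpha_n)\|x^\dagger-v_n\|^2 .$$

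Thus (3.3) fails exactly when

$$\frac{d_n}{\alpha_n}+\|x^\dagger-v_n\|^2<\frac{\|x^\dagger-p\|^2-\varepsilon}{1-\alpha_n}. \tag{3.4}$$

Suppose that this happens infinitely often. Both terms on the left are nonnegative, so along these indices $d_n\to0$ and $v_n$ is bounded. A weak cluster point $\hat x$ of these $v_n$ lies in $\Omega$ by (b). Weak lower semicontinuity of the norm gives $\|x^\dagger-\hat x\|^2\leqslant\|x^\dagger-p\|^2-\varepsilon$, contrary to the definition of $p$. This proves the claim.

Now $a_{n+1}-\varepsilon\leqslant(a_N-\varepsilon)\prod_{j=N}^n(1-\alpha_j)\to0$. Since $\varepsilon$ is arbitrary, $a_n\to0$. $\square$

We turn to problem (1.3). Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Our assumptions are as follows.

(H1): $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.

(H2): The maps $T_k:Q\to Q$ are nonexpansive, $\lambda_k\in(0,1)$, and $W_n$ is given by (2.4).

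(H3): $S:C\to C$ is nonexpansive, $\delta\in(0,1]$, and $S_\delta=(1-\delta)I+\delta S$.

(H4): $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(H5): $B:C\to H_1$, $F:H_2\to H_2$ and $D:C\to H_1$ are inverse strongly monotone with constants $\beta$, $\alpha$ and $\kappa$, respectively. Moreover, $\gamma\in(0,2\beta)$, $\xi\in(0,2\alpha)$ and $\lambda\in(0,2\kappa)$.

(H6): $R$ is maximal monotone on $H_1$, with domain contained in $C$.

(H7): The solution set $\Omega$ of (1.3) is nonempty.

The main theorem of [4] has $\delta<1$. We admit $\delta=1$ for the sake of Corollary 3.6. Put

$$G_B=P_C(I-\gamma B),\qquad G_F=P_Q(I-\xi F),\qquad G_D=J_{R,\lambda}(I-\lambda D).$$

These maps are nonexpansive by Lemma 2.2, and their fixed point sets are $VI(B,C)$, $VI(F,Q)$ and $I(D,R)$. In particular, $\Omega$ is closed and convex. With $c_k>0$ as in Lemma 3.1, so that $c_1=(1-\lambda_1)/\lambda_1$, define

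$$c_B=1-\frac\gamma{2\beta},\qquad c_F=1-\frac\xi{2\alpha},\qquad c_D=1-\frac\lambda{2\kappa},\qquad c_S=\frac{1-\delta}\delta,$$

$$\rho=\min\Big\{\frac{c_Bc_S}{c_B+c_S},\ \frac{c_Fc_1}{c_F+c_1}\Big\}.$$

Then $\rho>0$ if $\delta<1$, and $\rho=0$ if $\delta=1$.

**ALGORITHM 3.3.** ([4, Algorithm 3.5]) Choose $x^\dagger,x_1\in C$ and $\varsigma>0$. Given $x_n$, compute

$$y_n=x_n-S_\delta G_Bx_n,\qquad z_n=Ax_n-W_nG_FAx_n. \tag{3.5}$$

Put $g_n=y_n+A^*z_n$ and $r_n=\|y_n\|^2+\|z_n\|^2$. Let $\tau_n=r_n/\|g_n\|^2$ if $g_n\neq0$, and $\tau_n=1$ otherwise. Then set

$$u_n=P_C(x_n-\varsigma\tau_ng_n),\qquad v_n=G_Du_n,\qquad x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)v_n. \tag{3.6}$$

By (H6), every $x_n$ lies in $C$. If $g_n=0$, then $u_n=x_n$, so (3.6) reproduces both branches of the algorithm in [4].

**PROPOSITION 3.4.** *Assume (H1)–(H7) and $0<\varsigma<1+\rho$. For every $p\in\Omega$, the sequences of Algorithm 3.3, with $d_n=\Delta_p(x_n,v_n)$, satisfy conditions (a) and (b) of Lemma 3.2.*

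*Proof.* Put $q=Ap$, $s_n=G_Bx_n\in C$, $w_n=G_FAx_n\in Q$ and

$$e_n=\Delta_p(x_n,S_\delta s_n)+\Delta_q(Ax_n,W_nw_n).$$

Split the first decrease at $s_n$ and the second at $w_n$. Apply Lemma 2.2 to $G_B$ and $G_F$. Apply (3.1) to $W_n$ and to $S_\delta$, which is a W-mapping with a single term. This gives

$$\begin{aligned}e_n&\geqslant c_B\|x_n-s_n\|^2+c_S\|s_n-S_\delta s_n\|^2+c_F\|Ax_n-w_n\|^2+\sum_{k=1}^nc_k\|w_n-U_{n,k}w_n\|^2\\&\geqslant\rho r_n.\end{aligned} \tag{3.7}$$

For the last step, keep only the term $k=1$ of the sum and use (2.3) twice. By (2.1),

$$2\langle g_n,x_n-p\rangle=2\langle y_n,x_n-p\rangle+2\langle z_n,Ax_n-q\rangle=r_n+e_n. \tag{3.8}$$

In particular, $g_n=0$ forces $r_n=0$, so $\tau_n\|g_n\|^2=r_n$ for every $n$. Also $\tau_n\geqslant(1+\|A\|^2)^{-1}$, because $\|g_n\|^2\leqslant(1+\|A\|^2)r_n$.

Since $P_C$ is nonexpansive and fixes $p$, (3.8) yields

$$\Delta_p(x_n,u_n)\geqslant2\varsigma\tau_n\langle g_n,x_n-p\rangle-\varsigma^2\tau_n^2\|g_n\|^2=\varsigma\tau_n(r_n+e_n-\varsigma r_n).$$

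By (3.7), $r_n\leqslant(r_n+e_n)/(1+\rho)$. Adding the bound of Lemma 2.2 for $\Delta_p(u_n,v_n)$, we obtain

$$d_n\geqslant\theta\tau_n(r_n+e_n)+c_D\|u_n-v_n\|^2,\qquad\theta=\varsigma\Big(1-\frac\varsigma{1+\rho}\Big)>0. \tag{3.9}$$

This proves (a).

For (b), take all limits along a subsequence on which $d_n\to0$ and $v_n\rightharpoonup\hat x$. By (3.9) and the lower bound for $\tau_n$,

$$r_n\to0,\qquad e_n\to0,\qquad u_n-v_n\to0,\qquad\|u_n-x_n\|^2\leqslant\varsigma^2\tau_nr_n\to0.$$

By (3.7), $x_n-s_n\to0$, $Ax_n-w_n\to0$, and $w_n-U_{n,k}w_n\to0$ for each fixed $k$. Hence $w_n-T_kw_n\to0$ by (3.2), and $\delta(s_n-Ss_n)=y_n-(x_n-s_n)\to0$.

Thus $x_n,s_n,u_n\rightharpoonup\hat x$ and $Ax_n,w_n\rightharpoonup A\hat x$, while each of

$$x_n-G_Bx_n,\quad s_n-Ss_n,\quad u_n-G_Du_n,\quad Ax_n-G_FAx_n,\quad w_n-T_kw_n$$

tends to zero. By Lemma 2.3, $\hat x$ is fixed by $G_B$, $S$ and $G_D$, and $A\hat x$ is fixed by $G_F$ and every $T_k$. That is, $\hat x\in\Omega$. $\square$

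**THEOREM 3.5.** *Assume (H1)–(H7) and $0<\varsigma<1+\rho$. Then the sequence $\{x_n\}$ of Algorithm 3.3 converges strongly to $P_\Omega x^\dagger$. In particular, when $\delta\in(0,1)$, this holds for every $\varsigma\in(0,1]$.*

*Proof.* Apply Proposition 3.4 with $p=P_\Omega x^\dagger$, and then Lemma 3.2. $\square$

**COROLLARY 3.6.** *Assume (H1)–(H5) with $\delta=1$, and let $0<\varsigma<1$. Suppose that*

$$\hat\Omega=\Big\{x\in Fix(S)\cap VI(B,C):Ax\in\bigcap_{k=1}^\infty Fix(T_k)\cap VI(F,Q)\Big\}$$

*is nonempty. If Algorithm 3.3 is run with $v_n=u_n$, then $x_n\to P_{\hat\Omega}x^\dagger$.*

*Proof.* In Theorem 3.5 take $D=0$ and let $R$ be the normal cone operator of $C$. Then $G_D$ is the identity on $C$, and $\Omega=\hat\Omega$. $\square$

For $\varsigma\in(0,1)$ and positive weights, this gives [4, Corollary 3.11]. The choice $B=0$, $F=0$ gives [4, Corollary 3.13], whose algorithm presupposes that $Ax_n\in Q$.

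Finally, we show that the two corrections to the printed theorem are necessary.

**EXAMPLE 3.7.** Take $H_1=H_2=C=Q=\mathbb R$, $A=I$, $B=F=D=R=0$ and $\alpha_n=1/(n+1)$. Then $G_B=G_F=G_D=I$.

(i) Let $\varsigma\in(1,2)$. Choose $\delta\in(1/\varsigma,1)$, $S=-I$, $T_k=I$, $\lambda_k=1/2$, $x^\dagger=0$ and $x_1=1$. All hypotheses of [4, Theorem 3.9] hold, and $\Omega=\{0\}$. Here $y_n=2\delta x_n$, $z_n=0$ and $\tau_n=1$. Therefore

$$x_{n+1}=\frac n{n+1}(1-2\varsigma\delta)x_n,\qquad|x_n|=\frac{(2\varsigma\delta-1)^{n-1}}n\to\infty .$$

(ii) Suppose that $\lambda_m=0$ for some $m$. Choose $S=I$, $T_m=-I$, $T_k=I$ for $k\neq m$, and $x^\dagger=x_1=1$. Then $W_n=I$ and $x_n=1$ for all $n$, although $\Omega=\{0\}$.

**REMARK 3.8.** By Theorem 3.5 and Example 3.7(i), the statement of [4, Theorem 3.9] with positive weights holds for a given $\varsigma\in(0,2)$ and all admissible data if and only if $\varsigma\leqslant1$. We do not claim that $1+\rho$ is the best bound for each fixed choice of the other parameters.
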